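# Nearly Tight Sign-Rank Bounds for OR of Equalities on Shorter Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart and Hosseini proved that the OR of $k$ Equality tests on $n$-bit blocks has sign-rank $\Theta(2^k)$ once $n\ge 10k2^k$. For shorter blocks they obtained the bounds $\Omega(n/\log n)$ and $O(k^3n)$. We improve their theorem in two ways. First, the sign-rank is at least $(1-o(1))2^k$ already at block length $O(2^k/k)$, which saves a factor of order $k^2$. Second, for all $n\ge C\log^3k$, the sign-rank equals $\min\{2^k,k^3n\}$ up to a factor polylogarithmic in this quantity.

The first proof applies a covering argument to sums of about $k^2$ rows. The second extracts an almost linear structure from an arbitrary sign realization and then uses polynomials that vanish to high order on a net.

## 1 Introduction

The *sign-rank* $\mathrm{rank}^{\pm}(F)$ of a 0/1 matrix $F$ is the least rank attainable by replacing its ones with positive numbers and its zeros with negative numbers. Its logarithm is, up to an additive constant, the unbounded-error communication complexity $\mathrm{UPP}(F)$ [PS86].

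For $x,y\in(\{0,1\}^n)^k$, let $\mathsf{OR}_k\circ\mathsf{EQ}_n(x,y)=\mathbf 1[\exists i: x_i=y_i]$. Hart and Hosseini [HH26, Theorem 1] recently showed that

$$2^k\le \mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)<2^{k+1}\qquad\text{for } n\ge 10k2^k. \tag{1}$$

Since the margin complexity is $O(k)$, this separates the two measures exponentially. For $2\le n<10k2^k$, their paper gives

$$\Omega(k+n/\log n)\le \mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\le O(k^3n).$$

Once $n\ge k\log k$, the two sides are a factor $k^3\log n$ apart, and the lower bound does not grow with the number of tests. This leaves the question: *how does the sign-rank depend on the block length before it reaches $2^k$?* Our first result gains a factor $k^2$, both in the hypothesis of (1) and in the bound $n/\log n$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $k\ge1$ and $n\ge 7k$,*

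$$\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\ \ge\ \min\Big\{(1-2^{-ck})2^k,\ \frac{c\,k^2n}{\log n}\Big\}.$$

*In particular, for every $n\ge C2^k/k$,*

$$(1-2^{-ck})2^k\le \mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)<2^{k+1}.$$

Our second result recovers the last factor of $k$ at the price of more logarithms.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $k\ge2$, $n\ge C\log^3k$, and $\Lambda=\min\{2^k,k^3n\}$. Then*

$$\frac{c\,\Lambda}{\log^{30}\Lambda}\ \le\ \mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\ \le\ C\Lambda .$$

The loss is polylogarithmic in $kn$, and hence only doubly logarithmic in the alphabet size $2^n$. So the factors $k^3$ and $n$ are necessary simultaneously. For example, at $n=k^a$ with fixed $a\ge1$, the sign-rank was known to lie between $k^{a-o(1)}$ and $O(k^{a+3})$. It is $k^{a+3-o(1)}$.

**Remark 3.** Theorem 1 loses a factor $1-2^{-ck}$ relative to the conclusion of (1). It places the least block length with sign-rank $\Omega(2^k)$ between $\Omega(2^k/k^3)$ and $O(2^k/k)$. Theorem 2 does not close this gap, since there $\log\Lambda=\Theta(k)$. Some lower limit on $n$ is needed in Theorem 2, because the sign-rank is at most $k2^n+1$. The exponent 30 has not been optimized.

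### 1.1 Applications

**Communication complexity.** Put $\ell=\min\{k,\ 3\log k+\log n\}$. In the range of Theorem 2,

$$\mathrm{UPP}(\mathsf{OR}_k\circ\mathsf{EQ}_n)=\ell\pm O(\log \ell).$$

By Theorem 1, the formula $\mathrm{UPP}(\mathsf{OR}_k\circ\mathsf{EQ}_n)=k\pm O(1)$ of [HH26] holds for all $n\ge C2^k/k$.

**Learning theory.** Write $\mathrm{mc}(F)$ for margin complexity. Random projection turns a large-margin embedding of an $N\times N$ matrix into a low-dimensional one [BDES02, LMSS07]:

$$\mathrm{rank}^{\pm}(F)\le O(\mathrm{mc}(F)^2\log N). \tag{2}$$

For the concept class $\mathsf{OR}_k\circ\mathsf{EQ}_n$ this gives dimension $O(k^3n)$. Theorem 2 shows that for $C\log^3k\le n\le 2^k/k^3$, no feature map does better by more than a factor $\mathrm{polylog}(kn)$.

**Sparse disjointness.** Let $\mathsf{DISJ}_{k,u}$ be the disjointness matrix of the subsets of $[u]$ of size at most $k$. The bound $\mathrm{UPP}(\mathsf{DISJ}_{k,u})\ge k-O(1)$ is proved in [HH26, Corollary 7] for $u\ge k2^{10k2^k}$. We obtain it for a smaller universe, together with nearly tight bounds further down.

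**Corollary 4.** *Let $k\ge 2$ and $n=\lfloor\log(u/k)\rfloor$. If $n\ge C2^k/k$, then $\mathrm{UPP}(\mathsf{DISJ}_{k,u})\ge k-O(1)$. If $C\log^3k\le n\le 2^k/k^3$, then*

$$\Omega\Big(\frac{k^3\log u}{\log^{30}(k\log u)}\Big)\le \mathrm{rank}^{\pm}(\mathsf{DISJ}_{k,u})\le O(k^3\log u).$$

### 1.2 Technical motivations

As explained in [HH26, Section 1.2], VC dimension, Forster's method, monochromatic rectangles and the topological method of [FHV26] all stop at $O(k^2)$ for this matrix. The recent lower bound of Bun and Juvekar [BJ26] for intersections goes through average margin, so it faces the same barrier as Forster's method.

Hart and Hosseini pass the barrier with a one-sided spectral witness. To apply it, they cover the row vectors in $\mathbb R^r$ by $2^{O(r\log(1/\tau))}$ cells of diameter $\tau$. This requires $r\log(1/\tau)\lesssim n$, meaning that a cell carries less information than one block.

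**Idea of proof of Theorem 1.** We keep the witness of [HH26] and replace the covering step. Call a row *exposed* if agreeing with it in some block often produces an entry of noticeable size. If many rows are exposed, we add up about $k^2$ of them. For any one summand, we find a column on which that summand is noticeable and all the others have the same sign, so nothing cancels. Hence the sum reveals many blocks, and $r\log(1/\tau)\gtrsim k^2n$. One step uses a density-restoring restriction of the kind found in [GLM+16, ALWZ21].

**Idea of proof of Theorem 2.** By fixing some blocks and averaging over others, we make the realization nearly constant on pairs with no agreement. We then take its linear part in each argument. This is an identity matrix plus an error of small Gaussian width. The estimate adapts Pisier's bound on the Rademacher projection in finite-dimensional spaces (see [Pis89]).

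We finish as in Alon's rank bound for perturbed identity matrices [Alo09], by applying polynomials and comparing trace with Frobenius norm. Entrywise powers would lose a factor $k$ here. Instead, each row gets its own multivariate polynomial, found by the dimension count of the method of multiplicities (see [DKSS13]).

**Organization.** Section 2 fixes notation and lists the standard tools. Section 3 recalls the known upper bounds. Section 4 contains the new lemmas and then derives the results above.

## 2 Preliminaries

Logarithms are base two, and $q=2^n$. Rows and columns are words in $[q]^k$. A *symbol* is a pair $(i,b)\in[k]\times[q]$, and we identify a word $x$ with its set of symbols $(i,x_i)$. Thus two words either *meet* or are *disjoint*. Negation preserves rank, so we use the following convention: a *realization* is a matrix $H$ that is **positive on disjoint pairs and negative on pairs that meet**.

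**Isotropic position.** We use Forster's theorem in the following form.

**Lemma 5** ([For02])**.** *If $r=\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)$, there is a realization $H(x,y)=\langle u_x,v_y\rangle$ by unit vectors in $\mathbb R^r$ with $\mathbb E_yH(x,y)^2=1/r$ for every $x$.*

Here $H\ge H^2$ on disjoint pairs, $H\ge H^2-2$ everywhere, and a random pair meets with probability at most $k/q$. So for a set $X$ of rows of density $\mu$,

$$\mathbb E_{x,y}[\mathbf 1_X(x)H(x,y)]\ge \mu/r-2k/q. \tag{3}$$

**Rank and trace.** Every real square matrix satisfies

$$(\operatorname{tr}M)^2\le \operatorname{rank}(M)\,\|M\|_F^2. \tag{4}$$

**Polynomials.** Let $\psi$ be a real polynomial of degree at most $P$ with $|\psi|\le1$ on $[-1,1]$. Markov's inequality gives $|\psi'|\le P^2$ on $[-1,1]$. Bernstein's growth estimate gives

$$|\psi(\zeta)|\le(2|\zeta|+1)^P\qquad(\zeta\in\mathbb C). \tag{5}$$

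See [BE95] for both.

**Convexity and probability.** Throughout, $\gamma$ is a standard Gaussian vector. We use the following standard facts; see [Pis89, Ver18].

* *Volume bound.* A Euclidean ball of radius $R$ in $\mathbb R^r$ splits into at most $(1+4R/\tau)^r$ sets of diameter at most $\tau$.
* *Sudakov's inequality.* If $\mathbb E\sup_{z\in K}\langle\gamma,z\rangle\le w$ and $j\ge1$, then $K$ is covered by at most $e^j$ Euclidean balls of radius $O(w/\sqrt j)$.
* *Auerbach's lemma.* An $r$-dimensional normed space has functionals $\xi_1,\dots,\xi_r$ of norm one with $\|u\|\le\sum_l|\xi_l(u)|$ for all $u$.
* *Sauer–Shelah lemma.* A set containing at least half of $\{-1,1\}^d$ shatters some $\lfloor d/2\rfloor$ coordinates.
* *Contraction.* For any seminorm, multiplying the coordinates of $\gamma$ by numbers in $[-1,1]$ does not increase $\mathbb E\|\gamma\|^2$. A uniform sign vector $t$ satisfies $\mathbb E\|t\|^2\le\frac\pi2\mathbb E\|\gamma\|^2$.

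## 3 Sign-rank Upper Bounds

All the upper bounds we need appear in, or follow directly from, [HH26]. Lemma 9 of that paper gives $\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\le2^{k+1}-1$ for every $n$.

For sets $A,B\subseteq[u]$ of size at most $k$, the vectors $(\sqrt2\,\mathbf 1_A,1)$ and $(-\sqrt2\,\mathbf 1_B,1)$ have squared length at most $2k+1$ and inner product $1-2|A\cap B|$. So $\mathsf{DISJ}_{k,u}$ has margin complexity at most $2k+1$ and sign-rank at most $u+1$. It has at most $(u+1)^k$ rows, so (2) gives

$$\mathrm{rank}^{\pm}(\mathsf{DISJ}_{k,u})\le O(k^3\log u). \tag{6}$$

Words are $k$-subsets of a universe of $kq$ symbols. Hence $\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\le O(k^3n)$.

## 4 Sign-rank Lower Bounds

Section 4.1 proves the lemma behind Theorem 1. Sections 4.2 and 4.3 prove the lemmas behind Theorem 2. They are combined in Section 4.4.

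### 4.1 A covering lemma for sums of rows

A *subcube* is obtained from $[q]^k$ by fixing some coordinates. The other coordinates are *free*. Let $Y$ be a subset of a subcube, with its density measured inside that subcube. A symbol $(i,b)$ is *good* for $Y$ if $i$ is free and fixing $y_i=b$ leaves at least half of the density.

**Lemma 6.** *There is an absolute constant $0<\alpha\le1/4$ such that the following holds for $k\ge4$. Let $Y$ have density at least $2^{-6k}$ in a subcube with at most $k/10$ fixed coordinates, and let $T\subseteq[k]$ have size at least $\lfloor k/2\rfloor$. Then a uniform word in $[q]^T$ has at least $\alpha k$ good symbols, except with probability at most $2^{-\alpha k}$.*

*Proof.* Let $N(y)$ count the good symbols of $y$ on $T$. For uniform $y\in Y$ and free $i$, each value of $y_i$ that is not good has probability less than $1/(2q)$. So $(i,y_i)$ is good with probability at least $1/2$. Since $T$ has at least $k/4$ free coordinates, $\mathbb E_{y\in Y}N\ge k/8$. Therefore $\Pr_{y\in Y}[N\ge k/16]\ge1/16$.

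For $y$ uniform in the subcube, $N$ is a sum of independent indicators, say with mean $\lambda$. By the Chernoff bound,

$$2^{-7k}\le \Pr[N\ge k/16]\le(16e\lambda/k)^{k/16}.$$

Thus $\lambda=\Omega(k)$. The count has the same distribution for a uniform word in $[q]^T$, and $\Pr[N<\lambda/2]\le e^{-\lambda/8}$. □

Fix a unit-vector realization $H$ and a number $\tau>0$. A row $x$ is *exposed at $i$* if at least a $\tau$ fraction of the columns with $y_i=x_i$ satisfy $H(x,y)\le-\tau$. It is *exposed* if this holds for some $i$.

**Lemma 7** (Few exposed rows)**.** *There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $k$. Let $n\ge7k$ and $2^{-5k}\le\tau\le1$. If $H(x,y)=\langle u_x,v_y\rangle$ is a unit-vector realization in $\mathbb R^r$ and*

$$r\log(k/\tau)\le c_1k^2n,$$

*then at most a $2^{-c_1k}$ fraction of the rows is exposed.*

*Proof.* Put $L=\lfloor\alpha k/5\rfloor$. It suffices to derive a contradiction from the assumption that more than a $4\cdot2^{-L}$ fraction of the rows is exposed.

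Split $[k]$ into $T_1,T_2$, each of size at least $\lfloor k/2\rfloor$. Name the parts so that more than a $2\cdot2^{-L}$ fraction of the rows is exposed at a coordinate of $T_2$, and call these rows *marked*. For each marked $x$, fix such a coordinate $i$ and put

$$Y(x)=\{y: y_i=x_i,\ H(x,y)\le-\tau\}.$$

This set has density at least $\tau$ in the subcube $y_i=x_i$.

Call words on $T_1$ *prefixes* and words on $T_2$ *suffixes*. A prefix is *rich* if at least a $2^{-L}$ fraction of the suffixes completes it to a marked row. At least a $2^{-L}$ fraction of the prefixes is rich.

*Configurations.* A *bundle* is a prefix together with a list of $L$ suffixes, and it represents the corresponding $L$ rows. A *configuration* is a list of $L$ bundles. Sample a configuration as follows. Take $L$ independent uniform rich prefixes. For each of them, take $L$ independent uniform suffixes that complete it to a marked row. Each configuration then has at most $2^{L\cdot L(L+1)}\le2^{2L^3}$ times its probability under the uniform distribution.

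*Columns that meet every row.* Given a set $B\subseteq[L]$ and a row $x$ of a bundle indexed by $B$, define a random *walk*. Start with the set $Y(x)$. In a fixed order, visit the other $L-1$ suffixes of the bundle of $x$, and then the prefixes of the other bundles in $B$. If the visited word has fewer than $2L$ good symbols for the current set, the walk is *stuck* and stops. Otherwise, choose one of its good symbols uniformly, and restrict the current set and subcube by fixing that symbol.

There are fewer than $2L$ steps. So at most $2L\le k/10$ coordinates are ever fixed, and the density stays at least $\tau4^{-L}\ge2^{-6k}$.

Condition on $x$, the words already visited, and the earlier choices. The next word is then uniform on a set of density at least $2^{-L}$. By Lemma 6, a given walk is stuck with probability at most $2L\cdot2^L\cdot2^{-5L}$, averaged over the configuration. There are at most $L^22^L$ walks. So with probability at least $1/2$, the sampled configuration is *usable*: all its rows are marked, and each of its walks is stuck with probability at most $4L^38^{-L}<4^{-L}$. The usable configurations therefore have uniform density at least $2^{-2L^3-1}$.

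*Two configurations with close sums.* Let $w(\omega)$ be the sum of the $L^2$ row vectors of a configuration $\omega$. By the volume bound, there is a family $\mathcal F$ of usable configurations whose sums are pairwise within $\tau$ and whose density is at least

$$2^{-2L^3-1}(k/\tau)^{-2r}>q^{-L^2/2}.$$

The inequality holds for small $c_1$, because $2L^3+1\le nL^2/4$ and $L=\Omega(k)$.

Choose a minimal $B\subseteq[L]$ with the following property: the bundles outside $B$ can be fixed so that the resulting restriction $\mathcal F'$ of $\mathcal F$ has density greater than $q^{-L|B|/2}$. The set $[L]$ has this property and the empty set does not. By minimality, fixing one more bundle leaves density at most $q^{-L(|B|-1)/2}$. Hence, in a uniform member of $\mathcal F'$, each bundle in $B$ takes each value with at most $q^{L/2}$ times its uniform probability.

Fix $\omega'\in\mathcal F'$, and let $\Sigma$ be the set of symbols occurring in its bundles in $B$. It has at most $L^2$ symbols per coordinate. A bundle has at most $kL$ entries, counting the prefix once. In a uniform member of $\mathcal F'$, a given bundle in $B$ therefore has $L$ or more entries in $\Sigma$ with probability at most

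$$q^{L/2}(kL\cdot L^2/q)^L<1/L.$$

So some $\omega\in\mathcal F'$ has fewer than $L$ entries from $\Sigma$ in each of its bundles in $B$.

*Separating the sums.* Take any bundle of $\omega$ in $B$. One of its $L$ suffixes avoids $\Sigma$. Let $x$ be the corresponding row, and run the walk for $B$ and $x$. Each chosen symbol lies outside $\Sigma$ with conditional probability at least $1/2$. So with probability at least $4^{-L}$, the walk stops without having chosen a symbol of $\Sigma$. This exceeds the probability of being stuck. Hence some run finishes all its steps and avoids $\Sigma$.

No fixed symbol of the final subcube is in $\Sigma$; the initial one belongs to the suffix of $x$. So at most a $kL^2/q<2^{-6k}$ fraction of this subcube meets $\Sigma$, and the final set contains a column $y$ that avoids $\Sigma$.

Among the bundles in $B$, the column $y$ is disjoint from every row of $\omega'$ and meets every row of $\omega$. Also $H(x,y)\le-\tau$. The bundles outside $B$ are the same in both configurations. Therefore

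$$\langle w(\omega')-w(\omega),v_y\rangle>\tau,$$

which contradicts $\|w(\omega')-w(\omega)\|_2\le\tau$. □

### 4.2 Linearizing a realization

Fix $\varepsilon=10^{-4}$. We first pass to a matrix that is nearly constant on disjoint pairs.

**Lemma 8** (Flattening)**.** *Let $r=\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)$, $\nu=\lceil\varepsilon^{-1}\ln(2r)\rceil$, and $m=\lfloor k/\nu\rfloor$. Suppose $q\ge4kr$ and $m\ge1$. Then there is a matrix $G$ on $[q]^m\times[q]^m$, of rank at most $r+1$, such that*

1. *$G\ge1$ on pairs that meet;*
2. *$0\le G\le2$ on disjoint pairs;*
3. *the mean of $G$ over disjoint pairs is at most $\varepsilon$.*

*Proof.* Take $H$ from Lemma 5. For $0\le i\le\nu$ and a disjoint pair $z$ of words of length $im$, consider the mean of $H$ over all pairs beginning with $z$. Let $\beta_i$ be the largest such mean. Then $\beta_\nu\le1$, and $\beta_0\ge1/(2r)$ by (3). So there is a first index $i\ge1$ with $\beta_i\le e^\varepsilon\beta_{i-1}$. Put $\beta=e^\varepsilon\beta_{i-1}$, and note that $\beta\ge1/(2r)$.

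Let $z$ attain $\beta_{i-1}$. For $x,y\in[q]^m$, let $K(x,y)$ be the mean of $H$ over pairs that begin with $z$ and continue with $(x,y)$. Rows and columns are averaged independently, so $\operatorname{rank}K\le r$.

If $x$ and $y$ meet, then $K(x,y)<0$. Otherwise $-\beta\le-k/q\le K(x,y)\le\beta$. The mean of $K$ is $\beta_{i-1}>0$, so its mean over disjoint pairs is at least $\beta_{i-1}$. Take $G(x,y)=1-K(x,y)/\beta$. □

The next lemma is our version of Pisier's estimate. For a function $f$ on $[4]^I$, define

$$\partial_if(a)=\mathbb E_x\big[f(x^{i\to a_i})-f(x)\big].$$

Here $x$ is uniform among the words disjoint from $a$, and $x^{i\to a_i}$ is $x$ with its $i$-th entry replaced by $a_i$. All $L^2$ norms refer to uniform $a$.

**Lemma 9.** *(a) For real-valued $f$, $\sum_i\|\partial_if\|_{L^2}^2\le2\|f\|_{L^2}^2$.*

*(b) If $f$ takes values in the unit ball of an $r$-dimensional normed space, then for every $s\in\mathbb R^I$,*

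$$\mathbb E_a\Big\|\sum_is_i\partial_if(a)\Big\|^2\le O(\log^4(2r))\,\|s\|_\infty^2.$$

*Proof.* On functions of one coordinate, let $M$ be the operator that averages over the three other values. It has eigenvalue $1$ on constants and $-1/3$ on mean-zero functions. The operator $\partial_i$ acts as $\mathrm{Id}-M$ in coordinate $i$ and as $M$ in the others.

(a) Write $f=\sum_Sf_S$ for the orthogonal decomposition in which $f_S$ has mean zero in each coordinate of $S$ and is constant in the rest. Then

$$\sum_i\|\partial_if\|_{L^2}^2=\sum_S\tfrac{16}9\,|S|\,9^{1-|S|}\|f_S\|_{L^2}^2\le2\|f\|_{L^2}^2.$$

(b) By scaling and splitting $s$ into positive and negative parts, assume $s\in[0,1]^I$. Put

$$N_\zeta=\bigotimes_i\big((1-\zeta s_i)M+\zeta s_i\mathrm{Id}\big),\qquad N_\zeta f=\sum_j\zeta^jf_j.$$

Then $f_1=\sum_is_i\partial_if$. For $\zeta\in[0,1]$, the operator $N_\zeta$ takes averages, so $\|N_\zeta f(a)\|\le1$.

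For complex $|\zeta|\le1/2$, the $i$-th factor has eigenvalues $1$ and $(4\zeta s_i-1)/3$ on orthogonal subspaces. So $N_\zeta$ is a contraction on scalar $L^2$. Cauchy's formula gives $\|\xi\circ f_j\|_{L^2}\le2^j$ for every functional $\xi$ of norm one.

Let $\kappa=\lceil\log(2r)\rceil$ and $R(a)=\sum_{j>\kappa}4^{-j}\|f_j(a)\|$. By Auerbach's lemma, $\|R\|_{L^2}\le r2^{-\kappa}\le1$. The polynomial $\sum_{j\le\kappa}\zeta^jf_j(a)$ has norm at most $1+R(a)$ on $[0,1/4]$. Composing with functionals and applying Markov's polynomial inequality gives $\|f_1(a)\|\le8\kappa^2(1+R(a))$. Now take $L^2$ norms. □

We now take the linear part of $G$ in both arguments.

**Lemma 10** (Linearization)**.** *Let $G$ be as in Lemma 8, with $m\ge2$ and $q\ge8$. Put $p=q-6$ and $d=\lfloor m/2\rfloor$. There are a number $1\le D=O(\log^4(2r)\log m)$ and a set $\mathcal A\subseteq[p]^m$ of density at least $1/2$ with the following property. To each $a\in\mathcal A$ one can assign matrices $U_a,V_a\in\mathbb R^{d\times(r+1)}$ and a seminorm $\|\cdot\|_a$ on $\mathbb R^d$ so that, for all $a,b\in\mathcal A$,*

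$$U_aV_b^{\mathsf T}=\Pi_{ab}+E_{ab},$$

*where*

1. *$\Pi_{ab}$ is a 0/1 matrix with at most $|a\cap b|$ ones, at most one per row, and $\Pi_{aa}=\mathrm{Id}$;*
2. *$|s^{\mathsf T}E_{ab}t|\le\|s\|_a\|t\|_b$ for all $s,t$, and $\mathbb E\|\gamma\|_a^2\le D$;*
3. *$\|E_{aa}\|_F\le1/4$.*

*Proof.* Factor $G(x,y)=\langle u_x,v_y\rangle$ in $\mathbb R^{r+1}$. In each coordinate $i$, independently choose a uniform pair of disjoint triples $A_i,B_i$ of symbols. Call the other $p$ symbols *fresh*. Let $x$ and $y$ be independent and uniform in $\prod A_i$ and $\prod B_i$. For a fresh symbol $e$, let $x^e$ be $x$ with $e$ substituted in its coordinate, and put

$$g_e=\mathbb E_x[u_{x^e}-u_x],\qquad h_e=\mathbb E_y[v_{y^e}-v_y].$$

Let $a=(a_1,\dots,a_m)$ be a uniform word of fresh symbols. We prove three estimates in expectation over $A,B,a$.

*Equal symbols.* We have $G(x^e,y^e)\ge1$ and $G(x,y)\ge0$. So $\langle g_e,h_e\rangle\ge1-\eta_e$, where

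$$\eta_e=\mathbb E_{x,y}[G(x^e,y)+G(x,y^e)]\ge0.$$

Over all the randomness, $(x^{a_i},y)$ and $(x,y^{a_i})$ are uniform disjoint pairs. Hence

$$\mathbb E\sum_i\eta_{a_i}\le2\varepsilon m. \tag{7}$$

*Distinct symbols of one word.* Let $b$ be a uniform fresh word disjoint from $a$. For $i\ne j$, the tuples $(A,B,a_i,a_j)$ and $(A,B,a_i,b_j)$ have the same distribution.

Condition on all the four-element sets $A_i\cup\{a_i\}$ and $B_i\cup\{b_i\}$. Then $a$ and $b$ are independent and uniform in the respective products. The number $\langle g_{a_i},h_{b_j}\rangle$ is obtained from the restriction of $G$ to these products by applying $\partial_i$ in the first argument and $\partial_j$ in the second. The mean of $G^2$ over disjoint pairs is at most $2\varepsilon$. Using Lemma 9(a) twice, we get

$$\mathbb E\sum_{i\ne j}\langle g_{a_i},h_{a_j}\rangle^2\le8\varepsilon. \tag{8}$$

*Distinct symbols of two words.* We use the standard decoupling by a random partition. Let $W$ contain every $A_i$, avoid every $B_i$, and contain each fresh symbol independently with probability $1/2$. Define a norm on $\mathbb R^{r+1}$, depending only on $W$, by

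$$\|u\|_W=\max\Big\{\tfrac12\max_{y\cap W=\varnothing}|\langle u,v_y\rangle|,\ \frac{\|u\|_2}{\max_x\|u_x\|_2}\Big\},$$

where $x$ and $y$ now range over $[q]^m$. If $x\subseteq W$, then $\|u_x\|_W\le1$. If $y$ avoids $W$, then $v_y$ has dual norm $\|v_y\|_W^*\le2$. For a fresh word $a$, define a seminorm on $\mathbb R^m$ by

$$|s|_a^2=4\,\mathbb E_W\bigg[\Big\|\sum_{i:\,a_i\in W}s_ig_{a_i}\Big\|_W^2+\Big(\Big\|\sum_{i:\,a_i\notin W}s_ih_{a_i}\Big\|_W^*\Big)^2\bigg].$$

For fresh $e,e'$, the event $e\in W,\ e'\notin W$ has probability $1/4$ if $e\ne e'$, and probability $0$ otherwise. By Cauchy–Schwarz, all fresh words $a,b$ therefore satisfy

$$\Big|\sum_{i,j:\ a_i\ne b_j}s_it_j\langle g_{a_i},h_{b_j}\rangle\Big|\le|s|_a\,|t|_b. \tag{9}$$

To bound the first term of $|s|_a^2$ on average, condition on $W$, on $I=\{i:a_i\in W\}$, on $A_i$ for $i\notin I$, and on $A_i\cup\{a_i\}$ for $i\in I$. The tuple $(A,B,a,W)$ is uniform on its support. For $i\in I$, exchanging $a_i$ with an element of $A_i$ preserves that support. So $(a_i)_{i\in I}$ is conditionally uniform on the product of the four-element sets.

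On this product, let $f$ be the average of $u_x$ over $x_i\in A_i$ for $i\notin I$. Then $\|f\|_W\le1$ and $\partial_if=g_{a_i}$, so Lemma 9(b) applies. The second term is handled in the same way, using the dual norm. Since $\mathbb E\|\gamma\|_\infty^2=O(\log m)$,

$$\mathbb E\,\mathbb E_\gamma|\gamma|_a^2\le D_0=O(\log^4(2r)\log m). \tag{10}$$

*Choosing the matrices.* With probability at least $1/2$, the quantities in (7), (8) and (10) are all at most six times the stated bounds. Fix $A,B$ for which this holds for at least half of the fresh words, and let $\mathcal A$ consist of those words.

For each $a\in\mathcal A$, choose $d$ of its symbols $e$ with $\eta_e\le1/2$. Let $U_a$ have the rows $g_e/\langle g_e,h_e\rangle$, and let $V_a$ have the rows $h_e$. An entry of $U_aV_b^{\mathsf T}$ equals one if its row and column carry the same symbol. These entries form $\Pi_{ab}$, and the rest form $E_{ab}$. This gives property 1.

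The factors $1/\langle g_e,h_e\rangle$ lie in $(0,2]$. So $\|E_{aa}\|_F^2\le4\cdot48\varepsilon<1/16$, which is property 3.

Let $\Delta_a$ be the diagonal matrix of these factors. Padding vectors with zeros, put $\|s\|_a^2=|s|_a^2+|\Delta_as|_a^2$. Property 2 follows from (9) and contraction, with $D=\max\{1,30D_0\}$. □

### 4.3 A polynomial rank bound

**Lemma 11.** *Let $d\ge8$, $d'=\lfloor d/2\rfloor$, $R\ge1$, and $1/d\le\delta\le1$. Suppose $Z\subseteq[-R,R]^{d'}$ is a union of at most $\exp(d/(10\ln d))$ sets of $\ell_\infty$-diameter at most $\delta$. For every integer $P\ge d$, there is a real polynomial $\phi$ of degree at most $P$ with*

$$\max_{[-1/2,1/2]^{d'}}|\phi|=1,\qquad |\phi|\le(100R\delta)^P\ \text{ on }Z.$$

*Proof.* Put $\sigma=1/\ln d$ and $Q=\lceil(1-\sigma)P\rceil$. Choose one point in each nonempty set of the union. Vanishing to order $Q$ at a point imposes $\binom{Q-1+d'}{d'}$ linear conditions. We have

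$$\binom{P+d'}{d'}\Big/\binom{Q-1+d'}{d'}=\prod_{i=1}^{d'}\frac{P+i}{Q-1+i}\ge e^{\sigma d'/2}>e^{d/(10\ln d)}.$$

So some nonzero $\phi$ of degree at most $P$ vanishes to order $Q$ at every chosen point. Normalize it on $[-1/2,1/2]^{d'}$. Applying (5) on lines through the origin gives $|\phi|\le(9R)^P$ on $[-2R,2R]^{d'}$.

Let $z\in Z$, and let $w$ be a chosen point with $\|z-w\|_\infty\le\delta$. The polynomial $\psi(\zeta)=\phi(w+\zeta(z-w)/\delta)$ is bounded by $(9R)^P$ on $[-1,1]$. By (5), it is bounded by $(27R)^P$ on the unit disc. It vanishes to order $Q$ at zero, so the Schwarz lemma gives

$$|\phi(z)|=|\psi(\delta)|\le(27R)^P\delta^Q\le(27eR\delta)^P.$$

The last step uses $\delta^{-\sigma}\le d^\sigma=e$. □

**Lemma 12.** *There is an absolute constant $C_2$ such that the following holds. In the setting of Lemma 10, suppose $d\ge C_2D^2\log^2(2d)$ and $\log p\ge C_2\log^3d$. Then*

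$$r+1\ge\Omega\Big(\frac{d^3\log p}{D^4\log^7d}\Big).$$

*Proof.* Taking $C_2$ large makes $d$ large. Put

$$j=\Big\lfloor\frac d{50\ln^2d}\Big\rfloor,\qquad P=\Big\lfloor\frac{j\ln p}{4\ln d}\Big\rfloor\ge d,\qquad K_a=\{t\in[-1,1]^d:\|t\|_a\le3\sqrt D\}.$$

*A diagonal block reaches a whole cube.* Let $t$ be a uniform sign vector. By contraction, $\Pr[t\notin K_a]\le\pi/18<1/4$. Also $\mathbb E\|E_{aa}t\|_2^2\le1/16$, so $\Pr[\|E_{aa}t\|_2>1/2]\le1/4$. Thus at least half of the sign vectors lie in $K_a$ and satisfy

$$t_i\,(U_aV_a^{\mathsf T}t)_i\ge1/2\quad\text{for all } i.$$

These vectors shatter a set $I_a$ of $\lfloor d/2\rfloor$ coordinates. So for every $s\in\mathbb R^{I_a}$, the projection of $U_aV_a^{\mathsf T}K_a$ to $I_a$ contains a point $z$ with $\langle s,z\rangle\ge\|s\|_1/2$. This projection is compact and convex. Hence it contains $[-1/2,1/2]^{I_a}$.

*The off-diagonal blocks reach few cells.* Define

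$$Z_a=\{U_aV_b^{\mathsf T}t:\ b\in\mathcal A,\ |a\cap b|\le j,\ t\in K_b\}.$$

Each $z\in Z_a$ is the sum of a vector in $[-1,1]^d$ with at most $j$ nonzero entries and a vector in

$$N_a=\{v:\ |\langle s,v\rangle|\le3\sqrt D\,\|s\|_a\text{ for all }s\}.$$

We have $\mathbb E\sup_{v\in N_a}|\langle\gamma,v\rangle|\le3D$. In particular $\|v\|_2\le4D$ on $N_a$, so $Z_a\subseteq[-R,R]^d$ with $R=5D$. By Sudakov's inequality, $N_a$ is covered by at most $e^j$ balls of radius $C_0D/\sqrt j$, where $C_0\ge1$ is absolute.

Put $\delta=2C_0D/j$. A point of such a ball differs from its center by more than $\delta/2$ in at most $j$ coordinates. So each $z\in Z_a$ is coordinatewise within $\delta/2$ of a center, outside some set of $2j$ coordinates.

Divide $[-R,R]$ into $5j\le d$ intervals of length at most $\delta$. Classify $z$ by the center, the exceptional set, and the intervals containing its exceptional entries. Each class has $\ell_\infty$-diameter at most $\delta$. The number of classes is at most

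$$e^jd^{2j}d^{2j}\le d^{5j}\le\exp(d/(10\ln d)).$$

Put $\theta=100R\delta=O(D^2\log^2d/d)$. For large $C_2$ we have $1/d\le\delta\le\theta\le1/4$. Apply Lemma 11 to the projection of $Z_a$ to $I_a$. This gives a polynomial $\phi_a$ of degree at most $P$, in the variables $I_a$, with $|\phi_a|\le\theta^P$ on $Z_a$. By the first step, after changing the sign of $\phi_a$ if needed, there is $t_a\in K_a$ with $\phi_a(U_aV_a^{\mathsf T}t_a)=1$.

*Bounding the rank.* A word in $[p]^m$ shares more than $j$ symbols with at most a fraction $(m/p)^{j+1}\le\frac12p^{-j/2}$ of all words, since $p\ge4m^2$. So a greedy choice gives $\mathcal C\subseteq\mathcal A$ with pairwise intersections at most $j$ and

$$|\mathcal C|\ge p^{j/2}\ge d^{2P}\ge\theta^{-2P}.$$

Consider the matrix $\Phi(a,b)=\phi_a(U_aV_b^{\mathsf T}t_b)$ on $\mathcal C\times\mathcal C$. It has ones on the diagonal, and its other entries are at most $\theta^P$ in absolute value. By (4), its rank is at least $\theta^{-2P}/2$.

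On the other hand, each row of $\Phi$ lists the values of a polynomial of degree at most $P$ at the points $V_b^{\mathsf T}t_b\in\mathbb R^{r+1}$. Therefore

$$\tfrac12\theta^{-2P}\le\binom{r+1+P}{P}\le\Big(e\Big(1+\frac{r+1}P\Big)\Big)^P.$$

Since $\theta\le1/4$, this gives $r+1\ge P/(4e\theta^2)$. Finally, $P=\Omega(d\log p/\log^3d)$. □

### 4.4 Applications

**OR of Equalities.** Write $r=\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)$. The upper bounds in both theorems are in Section 3.

*Proof of Theorem 1.* We may assume that $k$ is large. Indeed, for bounded $k$, (1) covers $n\ge10k2^k$, and a small $c$ covers the finitely many other pairs.

Suppose $r<\min\{2^k,ck^2n/\log n\}$. We show that $r\ge(1-2^{-ck})2^k$. Take $H$ from Lemma 5, and put

$$t=\min\{k,\lceil\log r\rceil+2\},\qquad\tau=2^{-5t}.$$

Then $r\le2^t$. Since $k\le n$ and $r\le n^3$, we also have $\log(k/\tau)=O(\log n)$. So Lemma 7 applies if $c$ is small, and the set $X$ of unexposed rows has density $\mu\ge1-2^{-c_1k}$.

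For $S\subseteq[t]$, let

$$f(S)=\mathbb E\big[\mathbf 1_X(x)H(x,y)\ \big|\ x_i=y_i\text{ for all }i\in S\big].$$

Suppose $S$ is nonempty, and take $i\in S$. When $x_i=y_i$ we have $-1\le H<0$. So the definition of $X$ gives $\mathbb E[\mathbf 1_XH^2\mid x_i=y_i]\le2\tau$.

Fix the common value $x_i=y_i$ and all entries of $x$ and $y$ outside $S$. What remains of $\mathbf 1_XH$ is a square matrix of rank at most $r$, indexed by words on $S\setminus\{i\}$. By (4), the square of its mean diagonal entry is at most $r$ times its mean squared entry. Averaging over the fixed values gives

$$|f(S)|\le\sqrt{2r\tau}\le\sqrt2\cdot4^{-t}.$$

Now use the witness of [HH26] on the first $t$ coordinates:

$$A=(2J/q-\mathrm{Id})^{\otimes t}\otimes(J/q)^{\otimes(k-t)},$$

where $J$ is the $q\times q$ all-ones matrix. It has operator norm one, and the vectors $\mathbf 1_X(x)u_x$ and $v_y$ have length at most one. Hence

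$$\sum_{S\subseteq[t]}(-1)^{|S|}2^{t-|S|}f(S)=q^{-k}\sum_{x,y}A(x,y)\mathbf 1_X(x)H(x,y)\le1.$$

The terms with $S\ne\varnothing$ have total absolute value at most $\sqrt2(3/4)^t$. By (3), $f(\varnothing)\ge\mu/r-2k/q$. Since $q\ge2^{7k}$, we obtain

$$2^t\mu/r\le1+2(3/4)^t.$$

If $t<k$, the left side is at least $4\mu\ge3$, which is impossible. So $t=k$, and $r\ge(1-2^{-ck})2^k$ for small $c$.

For the last assertion, let $n\ge C2^k/k$ with $C\ge8$. Then $n\ge7k$, and

$$\frac{ck^2n}{\log n}\ge\frac{cC}{1+\log C}\,2^k\ge2^k$$

once $C$ is large enough. □

*Proof of Theorem 2.* Put $\ell=\log\Lambda$. By decreasing $c$, we may assume that $\ell$ is large. Then $k\ge\ell$ is large as well.

Suppose first that $k\le\ell^{14}$. Restrict to blocks of length $n'=\lfloor\Lambda/k^3\rfloor\le n$. We have $n'\ge7k$ and $\log n'\le\ell$. Theorem 1 gives

$$r\ge\Omega\big(\Lambda/(k\ell)\big)\ge\Omega(\Lambda/\ell^{15}).$$

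Now suppose $k>\ell^{14}$. Then $\Lambda=k^3n$, and both $\log k$ and $\log(2r)$ are $O(\ell)$. Since $r=O(k^3n)$ and $n\ge C\log^3k$, we have $q\ge4kr$. So Lemmas 8 and 10 apply, with

$$d=\Omega(k/\ell)=\Omega(\ell^{13}),\qquad D=O(\ell^5),\qquad\log p\ge n-1.$$

Here $D^2\log^2(2d)=O(\ell^{12})$ and $d\le k$. Both hypotheses of Lemma 12 therefore hold when $\ell$ and $C$ are large. That lemma gives

$$r+1\ge\Omega\Big(\frac{(k/\ell)^3\,n}{\ell^{20}\,\ell^7}\Big)=\Omega(\Lambda/\ell^{30}).\qquad\square$$

**Sparse disjointness.**

*Proof of Corollary 4.* Since $k2^n\le u$, viewing words as sets makes the complement of $\mathsf{OR}_k\circ\mathsf{EQ}_n$ a submatrix of $\mathsf{DISJ}_{k,u}$. The first claim follows from Theorem 1. In the second range, $\Lambda=k^3n$ and $n=\Theta(\log u)$, so Theorem 2 and (6) give the two bounds. □
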